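# The Exact Number of Scalar Evaluations for Order $p\ge4$ without Memory on Large Dense and Highly Connected Sparse Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sixth-order method of Wang and Li uses $2m^2+3m$ scalar evaluations per iteration on $m$ nonlinear equations. We determine how far this number can be reduced. We consider deterministic methods without memory that evaluate single components or their first derivatives and have a given local order on all analytic systems. For each integer $p\ge4$ and all $m>b_p=(5p+1)(p-1)(p-2)/2$, order $p$ requires exactly $m(m+1)/2+(p-1)m$ evaluations, the number used by a method of Brent. For every $m$, this number is optimal up to the additive constant $(p-2)(p-3)/2$. In particular, order six costs exactly $m(m+11)/2$ evaluations when $m\ge311$. We also find the exact count for every $b_p$-connected sparsity pattern, and the count up to the same constant for every $(p-3)$-connected pattern. Arithmetic operations are not counted.

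**Keywords:** nonlinear systems; iterative method; Brent's method; sparse Jacobian; lower bound

**MSC:** 65H10; 65Y20

## 1. Introduction

Let $F:\mathbb R^m\to\mathbb R^m$ have a simple zero $\alpha$, so that $F'(\alpha)$ is nonsingular. Newton's method

$$y=x-F'(x)^{-1}F(x) \tag{1}$$

has order two. If each component of $F$ and each entry of $F'$ counts as one scalar evaluation, it costs $m^2+m$ evaluations. Wang and Li [1] follow (1) with the steps

$$z=y-HF(y),\qquad x_+=z-HF(z),\qquad H=\bigl(2I-F'(x)^{-1}F'(y)\bigr)F'(x)^{-1}. \tag{2}$$

This method, denoted by M6, has order six. It uses $2m^2+3m$ evaluations, as do the three other sixth-order methods compared in [1]. The authors note that its advantages depend on the Jacobian being dense.

Fewer evaluations suffice when the equations are treated one at a time. Brown [2] obtained order two with $m(m+3)/2$ evaluations. Brent [3] obtained order $p$ with

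$$\tfrac12m(m+1)+(p-1)m \tag{3}$$

evaluations. Rabin [4] proved that a count of Brown's type is necessary for solving dense *linear* systems exactly by scalar products with the rows. His theorem does not address the cost of higher order.

For one equation, (3) is far from optimal. Kung and Traub [5] reach order $2^{N-1}$ with $N$ evaluations, and Colbrook [6] recently proved that this is best possible. Castro Marín [7] bounds the order for systems by $2^{N_F+N_J-1}$, where $N_F$ and $N_J$ count whole function values and Jacobians. That bound comes from a scalar problem and does not account for the dimension.

Our purpose is to show that (3) is exactly optimal for every $p\ge4$ once $m>b_p$, and to find the corresponding count for sufficiently connected sparse systems. The difficulty is that a single evaluation can gain several orders when few unknowns remain uncertain. This situation arises at the end of every pass through the equations, and we must show that the other equations always pay for such a gain.

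Section 2 defines the model and adapts Brent's method to a sparsity pattern. Section 3 contains the lower bounds, which are the new results. Section 4 gives examples, and Section 5 concludes.

## 2. The Method and Analysis of Convergence

A *pattern* is a family $S=(S_1,\dots,S_m)$ of subsets of $\{1,\dots,m\}$ with $i\in S_i$. Every sparsity structure that admits a nonsingular Jacobian has this form after the equations are renumbered. A system has pattern $S$ if its $i$th *row* $F_i$ depends only on the variables indexed by $S_i$. Vectors used in row $i$ are tacitly restricted to these coordinates. The pattern is *dense* if every $S_i=\{1,\dots,m\}$.

An *evaluation* returns $F_i(z)$ or $F_i'(z)v$ for a chosen row $i$, point $z$ and direction $v$. A *method* receives $x$, makes at most $N$ evaluations, and returns $\Phi_F(x)$. Each choice is an arbitrary function of $S$, $x$ and the previous answers. The method has *order $q$* if

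$$\|\Phi_F(x)-\alpha\|=O(\|x-\alpha\|^q)\qquad(x\to\alpha)$$

for every real analytic $F:\mathbb R^m\to\mathbb R^m$ with pattern $S$ and every simple zero $\alpha$. The constant may depend on $F$ and $\alpha$. We write $N_S(p)$ for the least $N$ that permits order $p$.

Let $r(i,T)$ be the largest rank of the submatrix of $A^{-1}$ with rows $S_i$ and columns $T$, over all nonsingular $A$ with pattern $S$. This is also the rank for generic $A$. Given an ordering of the rows, let $T_i$ consist of $i$ and the rows after it. Define

$$D(S)=\min_{\text{orderings}}\ \sum_{i=1}^m r(i,T_i). \tag{4}$$

For the dense pattern, $r(i,T)=|T|$ and $D(S)=m(m+1)/2$.

Draw an arc $i\to j$ whenever $j\in S_i\setminus\{i\}$. The pattern is *$b$-connected* if $m>b$ and this digraph remains strongly connected after deleting any set of fewer than $b$ vertices. The dense pattern is $(m-1)$-connected.

**Lemma 1.** *If $S$ is $b$-connected, then $r(i,T)\ge\min\{|T|,b\}$. If also $i\in T$, then $r(i,T)\ge\min\{|T|,b+1\}$.*

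**Proof.** Let $i\in T$ and $k=\min\{|T|,b+1\}$. Suppose that a set $X$ of fewer than $k$ vertices meets all paths from $S_i$ to $T$. Then $i\in X$. By connectivity, some path from $i$ to $T\setminus X$ avoids $X\setminus\{i\}$. Dropping its first vertex gives a contradiction.

Menger's theorem therefore gives $k$ disjoint paths from $S_i$ to $T$. Let $E$ be the adjacency matrix of their union. The rows of $(I-E)^{-1}$ at the starting vertices and its columns at the final vertices form an identity matrix of order $k$. This proves the second claim. The first follows from $r(i,T)\ge r(i,T\cup\{i\})-1$. ∎

The following method, denoted by $\mathrm{BM}_p$, is a direct sparse adaptation of Brent's. List the rows in an ordering that attains (4). Evaluate $F_1(x),F_2(x),\dots$ until a nonzero value appears, and let $\eta$ be its modulus. If all values vanish, return $x$. Otherwise set $y=x$ and $W_1=\mathbb R^m$, and do the following for $i=1,\dots,m$.

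1. Obtain $F_i(y)$. Let $U_i$ be the projection of $W_i$ onto the coordinates $S_i$.
2. For each $u$ in an orthonormal basis of $U_i$, set $\ell_i(u)=(F_i(y+\eta u)-F_i(y))/\eta$. This defines a linear form on $U_i$, and hence on $W_i$.
3. Let $s_i$ be the shortest vector in $W_i$ with $\ell_i(s_i)=1$. Set $W_{i+1}=W_i\cap\ker\ell_i$, and replace $y$ by $y-F_i(y)s_i$.

Then make $p-2$ further sweeps $y\leftarrow y-F_i(y)s_i$, $i=1,\dots,m$, and return $y$. If at some stage $\ell_i=0$ or $\dim U_i>r(i,T_i)$, return $x$ instead.

**Theorem 1.** *For every pattern and every integer $p\ge2$, the method $\mathrm{BM}_p$ has order $p$ and uses at most $D(S)+(p-1)m$ evaluations.*

**Proof.** The values used to find $\eta$ are reused in step 1, since $y=x$ as long as the residuals vanish. This gives the count.

Put $e=\|x-\alpha\|$ and $J=F'(\alpha)$, so that $\eta=O(e)$. Suppose inductively that $y-\alpha=O(e)$, and that $W_i$ is the common kernel of the first $i-1$ rows of a matrix $\tilde A=J+O(e)$ with pattern $S$. Then $W_i$ is spanned by the columns of $\tilde A^{-1}$ indexed by $T_i$, so $\dim U_i\le r(i,T_i)$.

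Replace row $i$ of $\tilde A$ by the form that equals $\ell_i$ on $U_i$ and $F_i'(\alpha)$ on the orthogonal complement of $U_i$ in $\mathbb R^{S_i}$. We still have $\tilde A=J+O(e)$. Hence $\ell_i\ne0$ and $\|s_i\|\le\|\tilde A^{-1}e_i\|=O(1)$, and the induction continues.

During a sweep that starts with error $\varepsilon=O(e)$, the final matrix $\tilde A$ satisfies $F(y)=\tilde A(y-\alpha)+O(e\varepsilon)$. Step $i$ makes component $i$ of $\tilde A(y-\alpha)$ of size $O(e\varepsilon)$ and leaves the earlier components unchanged. Each of the $p-1$ sweeps thus multiplies the error by $O(e)$. ∎

## 3. Computational Efficiency

Fix an integer $p\ge4$, and put

$$\Delta=\tfrac12(p-2)(p-3),\qquad B=\tfrac12(p-1)(p-2),\qquad b_p=(5p+1)B.$$

Fix a method. By repeating evaluations, we may assume that it always makes exactly $N\ge1$ of them. *Time $t$* is the moment after $t$ evaluations, and $n_i(t)$ counts those made in row $i$. The points at which row $i$ is evaluated, restricted to $S_i$, are its *nodes*.

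### 3.1. A Generic System

We work in an ultrapower $K$ of $\mathbb R$, that is, with sequences of real numbers modulo a nonprincipal ultrafilter [8]. Write $u\lesssim v$ or $u=O(v)$ if $|u|\le C|v|$ for some real $C$. Write $u\ll v$ if $|u|\le c|v|$ for every real $c>0$, and $u\asymp v$ if $u\lesssim v\lesssim u$. Exactly one of $u\ll v$ and $u\gtrsim v$ holds when $v\neq0$. An element $u\lesssim1$ is *finite* and has a real standard part $\operatorname{st}u$. Fix $0<h\ll1$.

The finite vectors of a subspace $X\subset K^n$ are the combinations, with finite coefficients, of an orthonormal basis. Their standard parts form a real space $\operatorname{st}X$ of the same dimension as $X$.

Take a real polynomial system $F^0$ with pattern $S$ and a simple zero, which we move to the origin. Take also real polynomials $w_i$ in the variables $S_i$ with $w_i(0)\ne0$. On the space of polynomials $f=w_ig$, where $g$ has degree at most $2N$ in these variables, choose real linear coordinates beginning with $f(0),f'(0),f''(0)$. Let $\Lambda_i(0)$ consist of those $f$ whose coordinates in $K$ are finite and which satisfy $f(0)=O(h)$.

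By transfer, we can run the method from $x=0$ on a system $F\in F^0+\prod_i\Lambda_i(0)$. Define

$$\begin{aligned}
\Lambda_i(t)&=\{f\in\Lambda_i(0):\text{the evaluations of row $i$ up to time $t$ annihilate }f\},\\
\Gamma_i(t)&=\{f\in\Lambda_i(t):f'(0)=O(h)\},\qquad \mathcal F_t=F+\textstyle\prod_i\Lambda_i(t).
\end{aligned}$$

All systems in $\mathcal F_t$ give the same first $t$ answers. After suitable coordinates are divided by $h$, each of $\Lambda_i(t)$ and $\Gamma_i(t)$ is the set of finite vectors of a subspace of codimension at most $n_i(t)$.

**Lemma 2.** *There are a system $F$, with the coordinates of $F-F^0$ smaller than any prescribed positive real number, and countable real closed fields $K_0\subset\dots\subset K_N\subset K$, closed under standard parts, with the following properties.*

1. *$K_t$ contains $h$, the real data fixed above, the first $t$ answers, and the point and direction of evaluation $t+1$ (the output if $t=N$).*
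2. *Every polynomial $\Theta$ over $K_t$ in the coordinates of a system satisfies $\Theta(G)\lesssim\Theta(F)$ for all $G\in\mathcal F_t$.*

**Proof.** Start with $F=F^0$ and treat $t=0,\dots,N$ in turn. The current $F$ determines the first $t$ answers, and so a field $K_t$ with property 1. Let $f_1,f_2,\dots$ be a basis of $\prod_i\Lambda_i(t)$.

For each $\Theta$, the expression $\Theta(F+\sum\varepsilon_lf_l)$ is a polynomial in $\varepsilon$. If it is nonzero, let $c$ be its largest coefficient in modulus. Its values are $O(c)$ for all finite $\varepsilon$. They are $\asymp c$ for all real $\varepsilon$ outside the zero set of a nonzero real polynomial.

There are countably many $\Theta$, so an arbitrarily small real $\varepsilon$ avoids all these zero sets. Replace $F$ by $F+\sum\varepsilon_lf_l$. This gives property 2 at time $t$. It preserves property 2 at earlier times, because the earlier fields lie in $K_t$ and the previous system lies in $\mathcal F_t$. ∎

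The sets $\Lambda_i(t)$ and $\Gamma_i(t)$, and their standard parts, have bases over $K_{t-1}$. They are thus determined *before* answer $t$ is given.

Call $G\in\mathcal F_0$ *admissible* if $\operatorname{st}G'(0)$ is nonsingular. We take $F$ close enough to $F^0$ to be admissible. An admissible $G$ has a unique zero $\alpha(G)=O(h)$. Put

$$a_i(G)=\operatorname{st}\bigl(G_i(0)/h,\,G_i'(0)\bigr),\qquad \xi(G)=\operatorname{st}(\alpha(G)/h).$$

Then $\xi(G)$ solves the linear equations $a_i(G)\cdot(1,\xi)=0$. We omit the argument when $G=F$, and write $A=\operatorname{st}F'(0)$ and $v_j=A^{-1}e_j$. Lemma 2 has two consequences.

**(G1)** A real polynomial over $K_t$ that vanishes at $(a_1,\dots,a_m)$ also vanishes at $(a_1(G),\dots,a_m(G))$ for all $G\in\mathcal F_t$. By Cramer's rule, the same holds for polynomials in $\xi$ and admissible $G$. Taking $t=0$ shows that $\xi\ne0$ and that the vectors $v_j$, $j\in T$, restricted to $S_i$, have rank $r(i,T)$.

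**(G2)** Let $\Psi(G,z)$ be a polynomial over $K_t$ with finite coefficients. For admissible $G\in\mathcal F_t$ and every positive integer $\nu$,

$$\Psi(G,\alpha(G))\lesssim|\Psi(F,\alpha)|+h^\nu.$$

To prove (G2), apply $\nu$ steps of $z\leftarrow z-G'(0)^{-1}G(z)$, starting at $0$. The result is $\tilde\alpha(G)=\alpha(G)+O(h^\nu)$. Moreover, $\Psi(G,\tilde\alpha(G))$ is a polynomial $\Theta(G)$ over $K_t$ divided by a power of $\det G'(0)\asymp1$. Apply Lemma 2 to $\Theta$.

The next lemma removes the need for constants that are uniform in $F$. Its diagonal construction follows Brent, Winograd and Wolfe [9] and Colbrook [6].

**Lemma 3.** *If the method has order $q$, then $F^0$, the $w_i$ and an admissible $F$ as in Lemma 2 can be chosen so that $\Phi_F(0)-\alpha=O(h^q)$.*

**Proof.** First, $\alpha$ is never a node of a row $i$. Suppose that it first becomes one at time $t$. Lemma 2, applied to the value of row $i$ at this node, shows that every $f\in\Lambda_i(t-1)$ vanishes there. This fails for a small nonzero multiple of $w_i\prod_y\|z-y\|^2$, where $y$ runs over the earlier nodes of row $i$.

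Now suppose that the lemma is false. By transfer, for any $F^0$ with a simple zero $x$, any $w_i$ nonzero at $x$, and any integer $n$, there is an arbitrarily small real perturbation $F=F^0+(w_ig_i)_i$ with the following properties. It has a simple zero $\alpha\ne x$ arbitrarily close to $x$. This zero is not a node of any row, all $w_i(\alpha)$ are nonzero, and

$$\|\Phi_F(x)-\alpha\|>n\|x-\alpha\|^q. \tag{5}$$

Start with the identity map and apply this for $n=1,2,\dots$. At stage $n$, let $F^0$ be the previous system and $x_n$ its zero. Let $w_i=\prod_y\|z-y\|^2$, in the variables $S_i$, with $y$ running over the nodes of row $i$ from all earlier stages. The new perturbation then preserves every earlier answer and output.

Let the perturbations tend to zero sufficiently fast on expanding complex balls, and let the displacements of the zeros do the same. The systems then converge to an entire $F$ with pattern $S$. The points $x_n$ converge to a simple zero $\alpha$ of $F$. The strict inequalities (5) and the conditions $x_n\ne\alpha$ hold in the limit. This contradicts order $q$. ∎

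### 3.2. Counting the Evaluations of One Row

Let $\rho_i(t)$ and $\sigma_i(t)$ be the maxima of $|f(\alpha)|$ over bases of $\Lambda_i(t)$ and $\Gamma_i(t)$, respectively. These measure the remaining uncertainty in row $i$ at the zero. Their orders of magnitude do not depend on the bases. We have $\sigma_i(t)\lesssim\rho_i(t)$ and $\rho_i(0)\asymp h$.

Uncertainty in row $j$ moves the zero in the direction $v_j$. The following lemma says that row $i$ can be known accurately at the zero only if its derivative in that direction is known too.

**Lemma 4.** *Let $J=F'(\alpha)$ and $1\le t\le N$. For all rows $i,j$ and all $f\in\Lambda_i(t)$,*

$$\rho_j(t-1)\,|f'(\alpha)J^{-1}e_j|\lesssim\rho_i(t)+h^{p+2}.$$

*If $f\in\Gamma_i(t)$, then $\rho_i(t)$ may be replaced by $\sigma_i(t)$.*

**Proof.** It suffices to treat a basis element $f$ defined over $K_{t-1}$. Choose $g\in\Lambda_j(t-1)$ with $g(\alpha)=\rho_j(t-1)$, and put $G_\varepsilon=F+\varepsilon g e_j$.

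Use the construction in (G2) with $\Psi(G,z)=f(z)$ and $\nu=2p+4$, and put $\mu=|f(\alpha)|+h^\nu$. The polynomial $\varepsilon\mapsto\Theta(G_\varepsilon)$ is $O(\mu)$ at every real $\varepsilon$. By interpolation, all its coefficients are $O(\mu)$. Hence, for infinitesimal $\varepsilon$,

$$f(\alpha(G_\varepsilon))-f(\alpha)=O(\varepsilon\mu)+O(h^\nu).$$

On the other hand, $\alpha(G_\varepsilon)-\alpha=-\varepsilon g(\alpha)J^{-1}e_j+O(\varepsilon^2)$. Take $\varepsilon=h^{p+2}$ and divide by $\varepsilon$. ∎

Assume from now on that the method has order $q>p-1$, and take $F$ from Lemma 3. Then $F_i(\Phi_F(0))=O(h^q)$. By Lemma 2, every $f\in\Lambda_i(N)$ is $O(h^q)$ at the output, and therefore also at $\alpha$. Thus

$$\rho_i(N)\lesssim h^q\ll h^{p-1}. \tag{6}$$

For $1\le k\le p-1$, let $t_i^k$ be the first time at which $\rho_i(t)\ll h^k$. We say that row $i$ *passes level $k$* at this time. Evaluation $t_i^k$ is made in row $i$, so each level orders the rows. Put

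$$T_i^k=\{j:t_j^k\ge t_i^k\},\qquad d_i=r(i,T_i^1).$$

Then $\sum_id_i\ge D(S)$. Also $\rho_j(t_i^k-1)\gtrsim h^k$ for every $j\in T_i^k$.

**Lemma 5.** *If $f\in\Lambda_i(t_i^k)$ and $j\in T_i^k$, then $f'(\alpha)v_j\ll1$. Moreover, $n_i(t_i^k)\ge1+r(i,T_i^k)$.*

**Proof.** The first claim follows from Lemma 4. The vectors $\operatorname{st}(f(0)/h,f'(0))$, $f\in\Lambda_i(t_i^k)$, form a space of codimension at most $n_i(t_i^k)$. This space is annihilated by $(1,\xi)$ and by all $(0,v_j)$ with $j\in T_i^k$. ∎

Next we count the directions in which the derivative is known one order better. Put

$$Y_i(t)=\{v\in\mathbb R^{S_i}:f'(\alpha)v\ll h\text{ for all }f\in\Gamma_i(t)\},\qquad\kappa_i(t)=\dim Y_i(t).$$

We use the standard properties of semialgebraic dimension [10]. In particular, a semialgebraic map with finite fibres preserves dimension.

**Lemma 6.** *Let $\tau=t_i^1$.*

1. *Real polynomial equations over $K_{\tau-1}$ that hold at $\xi\in\mathbb R^{S_i}$ also hold on a ball of a $d_i$-dimensional affine subspace.*
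2. *For all $t\ge\tau$, we have $n_i(t)\ge d_i+1+\kappa_i(t)$.*

**Proof.** 1. For $j\in T_i^1$, choose $g_j\in\Lambda_j(\tau-1)$ with $g_j(\alpha)=h$. For small real $\varepsilon_j$, the system $G=F+\sum_j\varepsilon_jg_je_j$ is admissible and lies in $\mathcal F_{\tau-1}$. The other rows are unchanged, so $\xi(G)\in\xi+\operatorname{span}\{v_j:j\in T_i^1\}$. Also $\partial\xi(G)/\partial\varepsilon_j=-v_j$ at $\varepsilon=0$. Hence $\xi(G)$ fills a ball in this affine space. Restrict to $S_i$ and apply (G1).

2. Let $Q(t)$ be the real space of pairs $\operatorname{st}(f'(0)/h,f''(0))$ with $f\in\Gamma_i(t)$. Every $f\in\Gamma_i(\tau)$ satisfies $f(0)=f(\alpha)+O(h^2)\ll h$. So one of the at most $n_i(\tau)$ conditions on $\operatorname{st}\Gamma_i(\tau)$ is the vanishing of its first coordinate. It follows that the annihilator of $Q(\tau)$ satisfies

$$\dim Q(\tau)^\perp\le n_i(\tau)-1.$$

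Define $L_{\zeta,v}(c,H)=cv+\zeta^THv$ for a covector $c$ and a symmetric matrix $H$. Then $v\in Y_i(t)$ if and only if $L_{\xi,v}\in Q(t)^\perp$.

If $\kappa_i(\tau)=0$, the claim at time $\tau$ is Lemma 5. Otherwise, consider the condition

$$\dim\{v:L_{\zeta,v}\in Q(\tau)^\perp\}\ge\kappa_i(\tau).$$

It is the vanishing of minors that are polynomials in $\zeta$ over $K_{\tau-1}$. By part 1, it holds on a ball of dimension $d_i$. The map $(\zeta,v)\mapsto L_{\zeta,v}$ is injective for $v\ne0$, because $L_{\zeta,v}$ determines both $v$ and $\zeta v^T+v\zeta^T$. Therefore $\dim Q(\tau)^\perp\ge d_i+\kappa_i(\tau)$, which proves the claim at time $\tau$.

Each later evaluation of row $i$ raises $\dim Q(t)^\perp$, and hence $\kappa_i(t)$, by at most one. ∎

For $f\in\Gamma_i(t)$ we have $f'(\alpha)=O(h)$, and $J^{-1}e_j-v_j$ is infinitesimal. Lemma 4 therefore gives, for every $\lambda\gtrsim h^p$,

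$$\rho_j(t-1)\gtrsim\lambda\ \text{ and }\ \sigma_i(t)\ll h\lambda\quad\Longrightarrow\quad v_j\in Y_i(t). \tag{7}$$

### 3.3. The Lower Bounds

**Theorem 2.** *Let $p\ge4$ be an integer, and let $S$ be dense or $(p-3)$-connected. Every method of order greater than $p-1$ has*

$$N\ge D(S)+(p-1)m-\tfrac12(p-2)(p-3).$$

**Proof.** Put $E_i^k=n_i(t_i^k)-d_i-k$. Lemma 5 gives $E_i^1\ge0$. If $t_i^{k+1}>t_i^k$, then $E_i^{k+1}\ge E_i^k$.

Otherwise we say that row $i$ *jumps* at level $k$, and then $E_i^{k+1}=E_i^k-1$. In this case (7), with $\lambda=h^k$, gives $\kappa_i(t_i^k)\ge r(i,T_i^k)$. By Lemma 6,

$$E_i^{k+1}\ge r(i,T_i^k)-k.$$

For $k\le p-2$, the right side is nonnegative unless $|T_i^k|\le k-1$. This follows from Lemma 1, or from $r(i,T)=|T|$ in the dense case.

Let $c_i$ be the number of levels $k\le p-2$ with $|T_i^k|\le k-1$. Induction on $k$ gives

$$n_i(N)\ge d_i+p-1-c_i,\qquad\sum_ic_i\le\sum_{k=1}^{p-2}(k-1)=\Delta. \tag{8}$$

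Summing over the rows completes the proof. ∎

**Theorem 3.** *Let $p\ge4$ be an integer, and let $S$ be $b_p$-connected. Then*

$$N_S(p)=D(S)+(p-1)m.$$

**Proof.** Theorem 1 gives the upper bound. Suppose that a method of order $q=p$ has $N<D(S)+(p-1)m$.

The numbers $x_i=n_i(N)-d_i-(p-1)$ have a negative sum. By (8), their positive parts sum to less than $\Delta$. Lemma 6 then gives

$$\kappa_i(t)\le x_i+p-2<B\qquad(t\ge t_i^1). \tag{9}$$

Together with (7) and Lemma 1, this yields the following statement.

**(∗)** If $t\ge t_i^1$, $\lambda\gtrsim h^p$ and $\sigma_i(t)\ll h\lambda$, then fewer than $B$ rows $j$ have $\rho_j(t-1)\gtrsim\lambda$.

Some row $s$ has $x_s<0$, so it jumps at some level $k_0\le p-2$. Write $t^*=t_s^{k_0}=t_s^{k_0+1}$. We show that this is impossible.

*Step 1. Almost all rows gain exactly one order with each evaluation after passing level one.*

Let $R_{p-1}$ be the set of rows with $x_i\le0$ and $|T_i^k|\ge B$ for all $k\le p-1$. It omits at most $pB$ rows. For $i\in R_{p-1}$, statement (∗) gives $\sigma_i(t_i^k)\gtrsim h^{k+1}$, so row $i$ never jumps. Since $x_i\le0$, we have $n_i(t_i^1)=d_i+1$, and the later evaluations of row $i$ occur exactly at the times $t_i^2,\dots,t_i^{p-1}$. By (6), $\rho_i(t_i^{p-1})\lesssim h^p$.

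Suppose that $\rho_i(t_i^{k+1})\lesssim h^{k+2}$ for all $i\in R_{k+1}$. Let $t$ be the first time at which one of these rows passes level $k+1$. Fewer than $B$ rows have $\rho_j(t-1)\gg h^{k+1}$, since otherwise (∗) would fail with $\lambda$ the least of these values. Remove them from $R_{k+1}$ to obtain $R_k$. Each $j\in R_k$ has $t_j^k\le t-1<t_j^{k+1}$, and so $\rho_j(t_j^k)\lesssim h^{k+1}$.

The set $R=R_1$ omits at most $2pB$ rows, and

$$\sigma_i(t_i^k)\asymp\rho_i(t_i^k)\asymp h^{k+1}\qquad(i\in R,\ 1\le k\le p-1). \tag{10}$$

We shall use the following observation for $i\in R$ and $2\le l\le p-1$.

**(∗∗)** If two linear functionals are finite on $\Lambda_i(t_i^{l-1})$ and infinitesimal on $\Lambda_i(t_i^l)$, then their standard parts are linearly dependent on $\Lambda_i(t_i^{l-1})$. The same holds for $\Gamma_i$.

Indeed, only one evaluation of row $i$ separates the two times. Both standard parts therefore vanish on a common subspace of codimension at most one.

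*Step 2. Almost all rows pass level $k_0+1$ before time $t^*$.*

By (∗), $|T_s^{k_0}|<B$. So among the last $(2p+1)B$ rows to pass level one, there is a row $i\in R$ with $t_i^{k_0}<t^*$. By Lemma 5, the functional $f\mapsto f'(\alpha)v_s$ is infinitesimal on $\Lambda_i(N)$.

Suppose that this functional is infinitesimal on $\Lambda_i(t_i^l)$, where $l\ge2$. Compare it with $f\mapsto f(\alpha)/h^l$. On the subset $\Gamma_i(t_i^{l-1})$ of $\Lambda_i(t_i^{l-1})$, the first functional is infinitesimal and, by (10), the second is not. By (∗∗), the first is infinitesimal on all of $\Lambda_i(t_i^{l-1})$. Descending in $l$, we find that it is infinitesimal on $\Lambda_i(t_i^1)$.

Since $n_i(t_i^1)=d_i+1$, the annihilators found in the proof of Lemma 5 span all annihilators at that time. Hence $v_s$, restricted to $S_i$, lies in the span of the $v_j$ with $j\in T_i^1$. As $|T_i^1|\le(2p+1)B$, Lemma 1 forces $s\in T_i^1$. Thus $d_s\le(2p+1)B$.

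Lemma 5 and $x_s<0$ now give

$$r(s,T_s^{k_0+1})\le n_s(N)-1\le d_s+p-3\le(2p+2)B.$$

By Lemma 1, $|T_s^{k_0+1}|\le(2p+2)B$.

*Step 3. Some row of $R$ learns the direction $v_s$.*

Choose $i\in R\setminus T_s^{k_0+1}$ such that $|R\cap T_i^k|\ge B+1$ for every $k\le p-1$. This is possible, since these conditions exclude at most

$$2pB+(2p+2)B+(p-1)B=b_p<m$$

rows. Row $i$ passes level $k_0+1$ before row $s$ passes level $k_0$. By (7), $v_s\in Y_i(t_i^{k_0+1})$. On the other hand, $Y_i(t_i^1)=\{0\}$ by Lemma 6, and the restriction of $v_s$ to $S_i$ is nonzero by Lemma 1.

Thus there is an $l\ge2$ with $v_s\in Y_i(t_i^l)\setminus Y_i(t_i^{l-1})$. Put $t=t_i^{l-1}$, and define on $\Gamma_i(t)$

$$\omega(f)=\operatorname{st}\frac{f(\alpha)}{h^l},\qquad\theta_j(f)=\operatorname{st}\frac{f'(\alpha)v_j}{h}.$$

Both $\omega$ and $\theta_s$ are nonzero. By (∗∗),

$$\omega=c\,\theta_s\quad\text{for some real }c\ne0. \tag{11}$$

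*Step 4. The case $l\ge3$.*

Let $j\in R\cap T_i^{l-1}$. Then $\Gamma_j(t-1)\supset\Gamma_j(t_j^{l-2})$. By (10), this set contains a $g$ with $g(\alpha)=h^{l-1}$. The system $G=F+ge_j\in\mathcal F_{t-1}$ satisfies $\operatorname{st}G'(0)=A$. Its zero is $\beta=\alpha-h^{l-1}\tilde v_j$, where $\operatorname{st}\tilde v_j=v_j$.

For basis elements $f_1,f_2$ of $\Gamma_i(t)$ over $K_{t-1}$, consider the polynomial

$$\Psi(G,z)=\bigl(f_1(z)f_2'(z)-f_2(z)f_1'(z)\bigr)\operatorname{adj}(G'(0))\,e_s.$$

By (11), $\Psi(F,\alpha)\ll h^{l+1}$. By (G2), $\Psi(G,\beta)\ll h^{l+1}$ as well. Since $l\ge3$, Taylor's formula gives, for $f\in\Gamma_i(t)$,

$$\operatorname{st}\frac{f(\beta)}{h^l}=\omega(f)-\theta_j(f),\qquad \operatorname{st}\frac{f'(\beta)v_s}{h}=\theta_s(f).$$

Hence $\omega-\theta_j$ is a multiple of $\theta_s$, and so is $\theta_j$.

The vectors $v_j$, $j\in R\cap T_i^{l-1}$, span a space of dimension at least $B+1$ on $S_i$. We have just shown that $Y_i(t)$ contains a subspace of it of codimension at most one. This contradicts (9).

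*Step 5. The case $l=2$.*

Now $t=t_i^1$. For $f\in\Gamma_i(u)$ with $f(0)=O(h^2)$, the function

$$q_f(\zeta)=\operatorname{st}\bigl(f(h\zeta)/h^2\bigr)=\hat\zeta^TQ_f\hat\zeta,\qquad\hat\zeta=(1,\zeta),$$

is a real quadratic polynomial on $\mathbb R^{S_i}$, with symmetric matrix $Q_f$. Let $Z(u)$ be the space of symmetric matrices orthogonal to all these $Q_f$ in the trace inner product. We have $Z(0)=\{0\}$. The space $Z(u)$ is defined over $K_{u-1}$, and each evaluation of row $i$ raises its dimension by at most one. Thus

$$\dim Z(t)\le n_i(t)=d_i+1.$$

By (10), every $f\in\Gamma_i(t)$ has $f(0)=O(h^2)$. Equation (11) says that $q_f(\xi)=c\,q_f'(\xi)v_s$. Equivalently,

$$X_0=\hat\xi\gamma^T+\gamma\hat\xi^T\in Z(t),\qquad\gamma=\hat\xi-2c\,(0,v_s).$$

The matrix $X_0$ has rank two. Moreover, $X_0a_i=0$, because $a_i\cdot\hat\xi=0$ and $(Av_s)_i=0$.

The existence of $\gamma'\ne0$ with $\hat\zeta\gamma'^T+\gamma'\hat\zeta^T\in Z(t)$ is a polynomial condition on $\zeta$ over $K_{t-1}$. By Lemma 6, it holds on a ball of dimension $d_i$. The pairs $(\zeta,\gamma')$ therefore form a set of dimension at least $d_i+1$. By unique factorization of quadratic forms, they map at most two-to-one into $Z(t)$.

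It follows that $\dim Z(t)=d_i+1$, and that an open subset of $Z(t)$ consists of matrices of rank at most two. Hence every matrix in $Z(t)$ has rank at most two.

Since $\dim Z(t)=n_i(t)$, the first evaluation of row $i$, made at some time $u$, already produced a nonzero $X_1\in Z(u)\subset Z(t)$ with entries in $K_{u-1}$. Row $i$ is unconstrained in $\mathcal F_{u-1}$. Therefore (G1) gives $a_i^TX_1a_i\ne0$.

Restrict the form $X_1+\lambda X_0$ to the span of $a_i$ and two vectors on which $X_0$ is nondegenerate. In its determinant, the coefficient of $\lambda^2$ is a nonzero multiple of $a_i^TX_1a_i$. So $Z(t)$ contains a matrix of rank at least three. This contradiction completes the proof. ∎

## 4. Examples

**Dense systems.** Theorems 1–3 give, for every $m$,

$$\tfrac12m(m+11)-6\le N_S(6)\le\tfrac12m(m+11).$$

Since $b_6=310$, the upper bound is the exact value for all $m\ge311$. The count of M6 can thus be divided by a factor tending to four, and by no more.

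**Banded systems.** Let $S_i=\{j:|i-j|\le b\}$ with $b<m$. This pattern is $b$-connected, so Lemma 1 gives $r(i,T_i)\ge\min\{|T_i|,b+1\}$ in every ordering.

The natural ordering attains this bound. Indeed, the columns of $A^{-1}$ indexed by $T_i$ satisfy $i-1$ independent equations in their first $\min\{i+b,m\}$ coordinates. Hence

$$D(S)=(b+1)m-\tfrac12b(b+1).$$

For $p\ge4$ and $b\ge b_p$, Theorem 3 gives $N_S(p)=(b+p)m-\tfrac12b(b+1)$.

Table 1 lists values of these formulas. For M6 we count only the structurally nonzero entries of the two Jacobians.

**Table 1.** Scalar evaluations per iteration for order six.

| Pattern | $m$ | M6 | $\mathrm{BM}_6$ | Lower bound |
|---|---|---|---|---|
| dense | 20 | 860 | 310 | 304 |
| dense | 100 | 20,300 | 5,550 | 5,544 |
| dense | 1,000 | 2,003,000 | 505,500 | 505,500 |
| band, $b=3$ | 1,000 | 16,976 | 8,994 | 8,988 |
| band, $b=310$ | 10,000 | 12,257,180 | 3,111,795 | 3,111,795 |

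**The connectivity hypothesis cannot be dropped.** The third test problem of [1] has the cyclic pattern $S_i=\{i,i+1\}$, with indices modulo $m$. This pattern is 1-connected and has $D(S)=2m-1$. Running $\mathrm{BM}_2$ and then $\mathrm{BM}_3$ gives order six with $7m-2$ evaluations, which is less than $D(S)+5m=7m-1$.

The threshold must also grow with $p$. For dense systems and $p=u^2$, two iterations of $\mathrm{BM}_u$ use fewer evaluations than (3) whenever $m+1<2(u-1)^2$.

## 5. Conclusions

For deterministic methods without memory and each integer $p\ge4$, the least number of scalar evaluations giving order $p$ is $D(S)+(p-1)m$ on every $b_p$-connected pattern. On dense systems with $m>b_p$, Brent's method is therefore exactly optimal, even among methods that use first derivatives and discontinuous rules. For all dense patterns and all $(p-3)$-connected patterns, the same formula is correct up to $(p-2)(p-3)/2$.

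These results concern evaluations only and do not bound the cost of the linear algebra. The threshold $b_p$ is cubic in $p$, while the last example shows only that it must be at least linear. We have not determined the smallest valid threshold.
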